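# Implicit Regularization of Truncated Bregman Proximal Steps on Separable Data: Critical Inner Budgets in Kullback-Leibler Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, the divergence of the Bregman proximal point algorithm (BPPA) decides which linear classifier is learned, provided that every subproblem is solved exactly. In practice the $t$-th subproblem receives a finite number $k_t$ of gradient steps, and for $k_t=1$ the divergence has no effect. We ask how large $k_t$ must be. For the Kullback-Leibler (KL) divergence on the parameters, the critical budget is of order $\log t$. Smaller budgets select the maximum $\ell_2$-margin, and larger ones select the maximum $\ell_1$-margin. At the critical order, the limit minimizes an explicit sparsity-inducing penalty that is not an elastic net. For KL on the predictions, the critical budget is exponential. With proximal stepsize $\eta$ and $k_t\asymp(1+2\eta)^{at}$, every $a<1$ gives the maximum $\ell_2$-margin once $\eta$ is small, and $a=0$ does so for every $\eta$. For $a>1$ and linearly independent samples, the rescaled iterates converge, and no limiting logit lies strictly between $1$ and $a$. In this regime the maximum-margin classifier and the minimum-norm interpolator can both attract open sets of initializations.

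## 1 Introduction

Given a loss $\mathcal L$ and a distance-generating function (DGF) $w$ with Bregman divergence $D_w$, BPPA moves from $\theta_t$ to a minimizer of

$$F_t(\theta):=\mathcal L(\theta)+\frac1{2\eta}D_w(\theta,\theta_t).\tag{1}$$

Anonymous (2026), building on Li et al. (2021), describes the classifier that this rule selects on separable data. A positive alignment constant guarantees a fixed fraction of the maximum margin. KL on the parameters leads to the maximum $\ell_1$-margin. KL on the predictions, as used in self-distillation, leads to the minimum-norm interpolator of the labels when the samples are linearly independent.

These theorems assume that the inner solver runs to convergence. Implementations take a limited number of gradient steps on $F_t$, starting from $\theta_t$. Since $\nabla F_t(\theta_t)=\nabla\mathcal L(\theta_t)$, a single inner step gives plain gradient descent, whose limit is the maximum $\ell_2$-margin classifier, or SVM (Soudry et al., 2018). The bias must therefore change somewhere between one step and infinitely many.

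**Q1:** How many inner steps does a divergence need in order to impose its bias?

**Q2:** Which classifiers appear at the transition?

**The main difficulty and our approach.** Both KL geometries flatten as the iterates diverge. The inner error can then be as large as the proximal step itself, so it cannot be treated as a small perturbation. In parameter space, we show that the truncated method is approximately mirror descent for an *effective DGF*, which changes on the same time scale as the direction of the iterate. A master inequality for time-varying DGFs identifies the limit. In prediction space, we compare the inner running time with the relaxation time of each sample.

First, we answer both questions for parameter-space KL, and for a family of separable DGFs containing it, on every separable dataset and from every initialization (Theorem 4.1). When the maximum $\ell_1$-margin classifier is unique and differs from the SVM, order $\log t$ inner steps recover it and $o(\log t)$ steps do not (Corollary 4.2).

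Second, for prediction-space KL, fixed and polynomial budgets with a constant inner stepsize return the SVM on every separable dataset. For small $\eta$, the same holds for geometric budgets almost up to $(1+2\eta)^t$, and for stopping at any fixed relative residual (Theorem 5.1).

Third, above $(1+2\eta)^t$ we prove convergence for linearly independent samples and exhibit coexisting limits (Theorem 5.2).

**Relation to prior work.** Gunasekar et al. (2018), Sun et al. (2023), Pesme et al. (2024) and Jacobs & Montúfar (2026) study exact updates or flows in a fixed geometry. Kerekes et al. (2021) treat exact natural gradient flow. Analyses of inexact proximal methods (Rockafellar, 1976; Yang & Toh, 2021) concern convergence to a minimum and do not identify a direction at infinity. Tomar et al. (2022) observe that one inner step ignores the divergence.

The closest analogue of our critical family is due to Moroshko et al. (2020), who pass from $\ell_2$ to $\ell_1$ by jointly varying the initialization scale and the training accuracy. Their intermediate penalties are smooth. Ours have a kink at zero and describe the limit of a single run. We know of no earlier characterization of the limit direction for $1<k_t<\infty$ in either KL geometry.

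## 2 Problem Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm. The signed samples $z_i=y_ix_i$ are the rows of $Z\in\mathbb R^{n\times d}$, and $\mathcal L(\theta)=\frac1n\sum_ie^{-\langle\theta,z_i\rangle}$.

**Condition 1 (Separability).** *The samples are scaled so that $|z_i|\le1$, and $\mathcal P:=\{u:Zu\ge\mathbf 1\}$ is nonempty.*

The maximum-margin classifiers of a norm are its minimizers over $\mathcal P$. Let $u_{\rm SVM}$ be the Euclidean one, and put $\gamma=1/|u_{\rm SVM}|$.

The function $s=-\log\mathcal L$ is concave with $s(0)=0$. Its gradient $p(\theta)=\sum_iq_i(\theta)z_i$, where $q_i(\theta)\propto e^{-\langle\theta,z_i\rangle}$ are probability weights, is 1-Lipschitz. For all $\theta$ and all $u\in\mathcal P$,

$$\gamma\le|p(\theta)|\le1,\qquad\langle p(\theta),u\rangle\ge1,\qquad s(\theta)-\log n\le\min_i\langle\theta,z_i\rangle\le\langle p(\theta),\theta\rangle\le s(\theta).\tag{2}$$

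**Definition 2.1 (Truncated BPPA).** *Fix a convex $w\in C^2$, $\eta>0$ and $\theta_0$. Given budgets $k_t\ge1$ and inner stepsizes $\alpha_t>0$, set*

$$x^0=\theta_t,\qquad x^{j+1}=x^j-\alpha_t\nabla F_t(x^j),\qquad\theta_{t+1}=x^{k_t}.$$

*The inner running time is $h_t:=\alpha_tk_t$.*

We write $\mathcal L_t,s_t,p_t$ for the values at $\theta_t$. We also put $\Delta_t=\theta_{t+1}-\theta_t$ and, once $s_t>0$, $u_t=\theta_t/s_t$.

**Condition 2 (Stable inner steps).** *We have $\alpha_t\Lambda_t\le\frac12$, where $\nabla^2F_t\preceq\Lambda_tI$ on $\{\mathcal L\le\mathcal L_t\}$.*

Both conditions are assumed throughout, and they make $\mathcal L_t$ decrease (Lemma A.1). In Proposition 3.2 and Section 4, $\alpha_t=\alpha$ is constant and $\Lambda_t=\mathcal L_0+\sup\|\nabla^2w\|/(2\eta)$.

## 3 Margin Inequalities for Truncated Steps

### 3.1 Strongly Convex and Smooth DGFs: A Constant Budget

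We begin with the path-length argument of Anonymous (2026, Proposition 3.2), in a form that does not use optimality of the step.

**Lemma 3.1.** *Let $\|\cdot\|$ be a norm, $c\ge0$ and $P_T=\sum_{t<T}\|\Delta_t\|$. If $\mathcal L_t\to0$ and $\sum_{t<T}\langle p_{t+1},\Delta_t\rangle\ge(c-o(1))P_T$, then $\liminf_T\min_i\langle\theta_T/\|\theta_T\|,z_i\rangle\ge c$.*

Let $\gamma^*=1/\min_{\mathcal P}\|u\|$. The alignment constant of that paper is

$$c_w=\inf_{x\ne y}\frac{\langle\nabla w(x)-\nabla w(y),x-y\rangle}{\|x-y\|\,\|\nabla w(x)-\nabla w(y)\|_*}.$$

**Proposition 3.2.** *Suppose $\mu I\preceq\nabla^2w\preceq MI$ with $\mu>0$, and $k_t\ge k$. The limit inferior of the normalized margin is at least $c_w\gamma^*-C(1-\alpha\mu/(2\eta))^k$, where $C$ depends only on the norm.*

For these DGFs, a constant budget retains the alignment guarantee to any prescribed accuracy. Geometries that flatten need a different tool.

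### 3.2 A Master Inequality for Time-Varying DGFs

**Proposition 3.3 (Master inequality).** *Let $v_t$ be convex and differentiable with $D_{v_{t+1}}\le D_{v_t}$, and suppose $0<s_t\le s_{t+1}$. Define*

$$\Psi_t(\theta)=D_{v_t}(0,\theta),\qquad U_t(u)=\frac{D_{v_t}(s_tu,\theta_t)}{s_t},\qquad\Delta_t^*=\nabla v_t(\theta_{t+1})-\nabla v_t(\theta_t).$$

*Then, for every $u$,*

$$U_{t+1}(u)\le U_t(u)+\langle\Delta_t^*,u_{t+1}-u\rangle-\Big(\frac1{s_t}-\frac1{s_{t+1}}\Big)\big[\Psi_t(\theta_t)-\Psi_t(s_{t+1}u)\big].\tag{3}$$

If $\Delta_t^*$ is nearly a positive multiple of $p_t$ and $u\in\mathcal P$, then (2) makes the inner product nearly nonpositive. Thus (3) compares the iterate with feasible classifiers through $\Psi_t$. For a fixed DGF, this is the function that Jacobs & Montúfar (2026) use to normalize the margin.

## 4 Parameter-Space KL: A Logarithmic Critical Budget

**Setup.** Fix $\beta_i>0$ and $0<\nu\le1$, and let

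$$w(\theta)=\sum_{i=1}^d\varphi_i(\theta_i),\qquad\varphi_i''(x)=(x^2+4\beta_i^2)^{-\nu/2}.$$

For $\nu=1$ this is the hyperbolic entropy, whose exact steps coincide with KL steps on the doubled parameters (Anonymous, 2026, Lemma 4.1). The inner solver acts on $\theta$. Define

$$\Phi_\kappa(u)=\sum_{i=1}^d\int_0^{|u_i|}\frac{y^{1-\nu}}{1-\exp(-\kappa y^{-\nu})}\,dy\qquad(0<\kappa<\infty),$$

together with $\Phi_0(u)=\frac12|u|^2$ and $\Phi_\infty(u)=\frac1{2-\nu}\sum_i|u_i|^{2-\nu}$. These functions are coercive. They are strictly convex except when $(\nu,\kappa)=(1,\infty)$.

**Theorem 4.1 (The limit in all three regimes).** *Let $k_t$ be nondecreasing, and suppose*

$$\frac{\alpha k_t}{2\eta(\log t)^\nu}\longrightarrow\kappa\in[0,\infty].$$

*For every $\eta>0$ and every $\theta_0$, we have $\mathcal L_t=t^{-1+o(1)}$ and*

$$\operatorname{dist}\Big(\frac{\theta_t}{\log t},\ \operatorname*{argmin}_{u\in\mathcal P}\Phi_\kappa(u)\Big)\longrightarrow0.$$

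*For KL, that is, for $\nu=1$, this gives:*

*(a) (subcritical) If $k_t=o(\log t)$, then $\theta_t/\log t\to u_{\rm SVM}$.*

*(b) (critical) If $0<\kappa<\infty$, then $\theta_t/\log t$ converges to the unique solution of*

$$\min_{Zu\ge\mathbf1}\ \sum_i\int_0^{|u_i|}\frac{dy}{1-e^{-\kappa/y}}.$$

*(c) (supercritical) If $k_t/\log t\to\infty$, the normalized $\ell_1$-margin converges to its maximum.*

The penalty in (b) is asymptotically linear for $|u_i|\ll\kappa$ and quadratic for $|u_i|\gg\kappa$. Small coordinates have high curvature and finish their proximal step. Large coordinates are interrupted before the divergence has slowed them down.

**Corollary 4.2 (Exact recovery).** *Let $\nu=1$, and suppose $\|\cdot\|_1$ has a unique minimizer $u^*$ over $\mathcal P$. There is a finite $\kappa_0$, depending only on the data, such that $\theta_t/\log t\to u^*$ whenever $\kappa\ge\kappa_0$.*

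**Proof idea.** On a scalar quadratic of curvature $\chi$, the displacement after $k$ gradient steps is the initial negative gradient times

$$\Gamma_k(\chi)=\frac{1-(1-\alpha\chi)^k}{\chi}.$$

This is the classical early-stopping filter (Yao et al., 2007). Put $\chi_i=\varphi_i''/(2\eta)$. Define the separable effective DGF $v_t$ by $v_t(0)=0$, $\nabla v_t(0)=0$ and

$$v_{t,i}''(x)=1/\Gamma_{k_t}(\chi_i(x)).\tag{4}$$

We show, uniformly in the budget, that $\Delta_t^*=\mathcal L_t(p_t+O(\log^2t/t))$. After rescaling, $\Psi_t$ converges to $\Phi_\kappa$, and (3) supplies a Lyapunov function. Appendix B gives the proof.

The shape of the effective DGF itself would predict the wrong limit. In case (b),

$$v_t(s_tu)=\frac{s_t\log s_t}{2\eta}\|u\|_1+O(s_t),$$

so its level sets at the scale of the iterate look like $\ell_1$ balls. The leading term cancels in $\Psi_t$, and the terms of order $s_t$ select the classifier.

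## 5 Prediction-Space KL: An Exponential Critical Budget

**Setup.** KL between logistic predictions is the Bregman divergence of

$$W(\theta)=\frac1n\sum_i\log(1+e^{\langle\theta,z_i\rangle}).$$

Put $\rho=1+2\eta$, $\lambda=\log\rho$ and $\omega=1-1/\rho$. Since $\nabla^2W\preceq\nabla^2\mathcal L\preceq\mathcal LI$, we take $\Lambda_t=\mathcal L_t/\omega$. Condition 2 allows constant inner stepsizes, as well as stepsizes growing like $1/\mathcal L_t$. The *normalized budget* is

$$b_t:=h_t\mathcal L_t/\omega\le k_t/2.$$

**Theorem 5.1 (Small budgets select the SVM).** *Let $w=W$ and $\sum_th_t=\infty$. On every separable dataset and from every $\theta_0$, the iterates converge in direction to $u_{\rm SVM}$ in each of the following cases.*

*(1) (bounded normalized budget) $B=\limsup_tb_t$ satisfies $\omega Be^{6B}<c_0$, for an absolute constant $c_0>0$.*

*(2) (geometric growth) $\limsup_th_{t+1}/h_t<\rho^{a_0}$. Here $a_0=a_0(\eta,\gamma)$ is positive for every $\eta$, and $a_0\to1$ as $\eta\to0$.*

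*(3) (relative tolerance) Each inner loop stops as soon as $|\nabla F_t(x^j)|\le\xi|\nabla F_t(x^0)|$ for a fixed $\xi\in(0,1)$, and $\eta$ is sufficiently small in terms of $\xi\gamma$.*

Case (1) covers any fixed number $k$ of inner steps, even with the growing stepsizes, once $\eta$ is small in terms of $k$.

For larger budgets we assume linear independence, as does the theorem for exact steps. Write $Z^\dagger$ for the pseudo-inverse. For nonempty $S\subseteq[n]$, let $Z_S$ consist of the rows in $S$, and define

$$u_S=Z_S^\dagger\mathbf1,\qquad a_S=\min_{i\notin S}\langle u_S,z_i\rangle.$$

Thus $u_{[n]}$ is the minimum-norm interpolator. If $S$ is the set of samples on the SVM margin and $S\ne[n]$, then $u_S=u_{\rm SVM}$ and $a_S>1$.

**Theorem 5.2 (Large budgets: a logit gap and coexisting limits).** *Let $w=W$, $\operatorname{rank}Z=n$ and $\eta>0$, and let the schedule $(\alpha_t,k_t)$ be prescribed.*

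*(1) (gap) If $\log h_t/(\lambda t)\to a\in(1,\infty]$, then $\theta_t/(\lambda t)$ converges from every initialization. Each logit $\langle u,z_i\rangle$ of the limit $u$ either equals $1$ or is at least $a$. Moreover, $u$ lies in the span of the samples whose logits equal $1$ or $a$.*

*(2) (recovery) If in addition $a>1+|u_{[n]}|$, then $u=u_{[n]}$.*

*(3) (basins) There is $c_1=c_1(\eta,Z)>0$ with the following property. Suppose $\sum_t\rho^t/h_t\le c_1$, and either $S=[n]$ or $\limsup_t\log h_t/(\lambda t)<a_S$. Then*

$$\theta_t=\lambda t\,u_S+O(1)$$

*whenever the initial logits lie in $[0,1]$ on $S$ and are sufficiently large outside $S$.*

Together the two theorems locate the threshold. Take independent samples, $\theta_0=0$, a constant inner stepsize and $k_t=\lceil k_0\rho^{at}\rceil$. Every $a>1$ gives the interpolator when $k_0$ is large. Every $0\le a<1$ gives the SVM, for all $k_0$, when $\eta$ is small. The exponent $1$ is therefore sharp as $\eta\to0$. For a fixed $\eta$, we do not resolve the range $a_0\le a\le1$.

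**Proof idea.** For Theorem 5.1 we use $|p_t|^2$, the dual objective of Ji & Telgarsky (2021). Up to a negligible error, the nonlinear inner loop decreases it in proportion to the variance of $\langle z_i,p_t\rangle$ under the loss weights. This variance must vanish on average. The steps then align with $p_t$, and Lemma 3.1 applies.

For Theorem 5.2, a sample with logit $\ell$ relaxes in inner time of order $e^\ell$. A logit well below $\log h_t$ therefore follows the exact algorithm and grows by $\lambda$ per round, so it stays below. A sample with logit well above $\log h_t$ exerts almost no force. A Lyapunov argument handles the samples near the boundary. Appendix C gives both proofs.

## 6 Exact Illustrations

**Sparsity at the critical budget.** Let $\nu=1$ and consider one sample $z$ with positive entries. The optimality conditions in Theorem 4.1(b) give

$$u_i=\begin{cases}\kappa\big/\log\dfrac{\mu z_i}{\mu z_i-1},&\mu z_i>1,\\[4pt]0,&\mu z_i\le1,\end{cases}$$

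where $\mu$ is determined by $\langle u,z\rangle=1$. Features below a threshold are removed exactly.

**The critical limit is not an elastic net.** Take $z_1=(1,1,1)/6$ and $z_2=(1,2,3)/14$. The point $(1,2,3)$ minimizes both the $\ell_1$ and $\ell_2$ norms over $\mathcal P$, and hence every elastic-net penalty. If it minimized $\Phi_\kappa$ for $\nu=1$ and some $0<\kappa<\infty$, then $y\mapsto(1-e^{-\kappa/y})^{-1}$ would be affine on $\{1,2,3\}$. But its derivative is $\kappa^{-1}(x/\sinh x)^2$ with $x=\kappa/(2y)$, which increases strictly in $y$. Every critical budget therefore selects a different classifier.

**Two basins.** Anonymous (2026) uses samples proportional to $z_1=(1,0)$ and $z_2=(10,0.1)$, for which the interpolator has about $1/90$ of the maximum margin. Here $a_{\{1\}}=10$. With $\eta=1$, a constant inner stepsize, $k_t=k_0\,3^{9t}$ and large $k_0$, Theorem 5.2(3) gives an open set of initializations leading to each of the two classifiers. Exact steps lead to the interpolator from both sets.

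## 7 Conclusion

For **Q1**, with a constant inner stepsize, strongly convex and smooth DGFs need a constant budget to approach their alignment guarantee. Parameter-space KL needs a logarithmic budget, and prediction-space KL needs an exponential one. For **Q2**, truncation produces classifiers of its own: the minimizers of $\Phi_\kappa$, and interpolators of subsets of the data. Non-separable parameter geometries, accelerated inner solvers, and the prediction-space threshold at fixed $\eta$ remain open.

## A The Inner Loop and Proofs in Section 3

**Lemma A.1 (Standard descent estimates).** *Drop the index $t$ from $F,\alpha,k,h,\Lambda$.*

*(i) $F(x^j)$ and $|\nabla F(x^j)|$ are nonincreasing in $j$. In particular, $\mathcal L(x^j)\le\mathcal L_t$.*

*(ii) $\mathcal L_{t+1}\le\mathcal L_t-\dfrac{\gamma^2\mathcal L_t^2}{4\Lambda}(1-e^{-2h\Lambda})$.*

*(iii) $|\nabla F(x^k)|^2\le2(F(x^0)-\inf F)/h$.*

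*(iv) If $\bar x$ minimizes $F$, then $|x^j-\bar x|\le|x^0-\bar x|$ and $|\nabla F(x^k)|\le2|x^0-\bar x|/h$.*

*Proof.* The Hessian bound holds on the convex set $\{F\le F(x^0)\}$. A gradient step cannot leave this set: the descent lemma, applied up to a first return to the level $F(x^j)$, would give a strictly smaller value there. Hence

$$F(x^{j+1})\le F(x^j)-\tfrac\alpha2|\nabla F(x^j)|^2.\tag{5}$$

Also $\nabla F(x^{j+1})=(I-\alpha H)\nabla F(x^j)$ for an averaged Hessian $0\preceq H\preceq\Lambda I$. This proves (i), and shows $|\nabla F(x^j)|\ge(1-\alpha\Lambda)^j\gamma\mathcal L_t$. Summing (5) gives (ii) and (iii).

Similarly, $x^{j+1}-\bar x=(I-\alpha H')(x^j-\bar x)$ for another averaged Hessian, which gives the first part of (iv). Convexity and (5) give the usual bound $F(x^j)-F(\bar x)\le|x^0-\bar x|^2/(2\alpha j)$. Summing (5) over $\lceil k/2\rceil\le j\le k$ gives the second part. ∎

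**Proof of Lemma 3.1.** Concavity gives $s_T-s_0\ge\sum_{t<T}\langle p_{t+1},\Delta_t\rangle$. Combine this with (2), with $\|\theta_T\|\le\|\theta_0\|+P_T$, and with $P_T\to\infty$. The margin is eventually positive because $\mathcal L_t\to0$. ∎

**Proof of Proposition 3.2.** Lemma A.1(ii) gives $\mathcal L_t\to0$. Let $\bar\theta=\theta_t+\bar\Delta$ be the exact proximal point. Its optimality condition is

$$\nabla w(\bar\theta)-\nabla w(\theta_t)=2\eta\mathcal L(\bar\theta)p(\bar\theta).$$

Thus $|\bar\Delta|\le2\eta\mathcal L_t/\mu\to0$. Since $\|p\|_*\ge\gamma^*$ by (2), we also have $\langle p(\bar\theta),\bar\Delta\rangle\ge c_w\gamma^*\|\bar\Delta\|$.

Strong convexity gives $|\Delta_t-\bar\Delta|\le\epsilon|\bar\Delta|$ with $\epsilon=(1-\alpha\mu/(2\eta))^k$. If $\epsilon\le\frac12$, it follows that

$$\langle p_{t+1},\Delta_t\rangle\ge(c_w\gamma^*-C\epsilon-o(1))\|\Delta_t\|,$$

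and Lemma 3.1 applies whenever the claimed bound is positive. A nonpositive bound is trivial, which also covers $\epsilon>\frac12$ after enlarging $C$. ∎

**Proof of Proposition 3.3.** Write $v=v_t$ and $\Psi=\Psi_t$, and normalize $v(0)=0$. Replacing $v_{t+1}$ by $v$ can only increase $U_{t+1}$. For $r>0$,

$$\frac{D_v(ru,\theta)}r=\frac{v(ru)}r-\langle\nabla v(\theta),u\rangle+\frac{\Psi(\theta)}r.\tag{6}$$

Take $\theta=s_{t+1}u$ and subtract (6) at $r=s_{t+1}$ from (6) at $r=s_t$. The left side is nonnegative, so

$$\frac{v(s_{t+1}u)}{s_{t+1}}-\frac{v(s_tu)}{s_t}\le\Big(\frac1{s_t}-\frac1{s_{t+1}}\Big)\Psi(s_{t+1}u).$$

Moreover,

$$\Psi(\theta_{t+1})-\Psi(\theta_t)=\langle\Delta_t^*,\theta_{t+1}\rangle-D_v(\theta_{t+1},\theta_t)\le\langle\Delta_t^*,\theta_{t+1}\rangle.$$

Subtract (6) at $(s_t,\theta_t)$ from (6) at $(s_{t+1},\theta_{t+1})$, and insert these two bounds. ∎

## B Proofs in Section 4

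**Reading guide.** Steps 1–3 reduce the algorithm to the effective DGF. Step 4 applies the master inequality, and Steps 5–6 deduce convergence. The constants $c,C>0$ do not depend on $t$, the inner index or the budget.

### Proof of Theorem 4.1

**Step 1 (the inner path is short).** Lemma A.1(ii) gives $\mathcal L_{t+1}\le\mathcal L_t-c\mathcal L_t^2$, so $\mathcal L_t=O(1/t)$. Fix a coordinate $i$, and put

$$g^j=-\partial_i\mathcal L(x^j),\qquad e^j=\int_{x_i^0}^{x_i^j}\chi_i(x)\,dx.$$

Then $x_i^{j+1}-x_i^j=\alpha(g^j-e^j)$. Since $0<\alpha\chi_i\le\frac12$, the number $e^{j+1}$ is a convex combination of $e^j$ and $g^j$. Hence $|e^j|\le\mathcal L_t$.

Because $\nu\le1$, we have $|(\log\chi_i)'|\le C\chi_i$. For every $x$ between $x_i^0$ and $x_i^j$, it follows that

$$|\log\chi_i(x)-\log\chi_i(\theta_{t,i})|\le C\mathcal L_t.\tag{7}$$

Let $N_t=1+|\theta_t|$, so that $\chi_i(\theta_{t,i})\ge c/N_t$. By (7) and $F_t(\theta_{t+1})\le\mathcal L_t$,

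$$|x^j-\theta_t|\le CN_t\mathcal L_t,\qquad\frac{c|\Delta_t|^2}{N_t}\le\frac{D_w(\theta_{t+1},\theta_t)}{2\eta}\le\mathcal L_t-\mathcal L_{t+1}.$$

Thus $\sqrt{N_{t+1}}-\sqrt{N_t}\le C\sqrt{\mathcal L_t-\mathcal L_{t+1}}$. By Cauchy–Schwarz, the right sides sum to at most $C\sqrt{T\mathcal L_T}=O(1)$ over $T\le t<2T$. Consequently,

$$N_t=O(\log^2t),\qquad\varepsilon_t:=N_t\mathcal L_t=O(\log^2t/t).$$

**Step 2 (the effective update).** The function $\Gamma_k(\chi)=\alpha\sum_{j<k}(1-\alpha\chi)^j$ increases with $k$. It is nonincreasing in $\chi$, whereas $\chi\Gamma_k(\chi)$ is increasing. Hence $\log\Gamma_k$ is 1-Lipschitz in $\log\chi$, uniformly in $k$. From $1-e^{-x}\ge x/(1+x)$ we also obtain

$$\max\{\chi,1/h_t\}\le1/\Gamma_{k_t}(\chi)\le\chi+1/h_t.\tag{8}$$

The displacement $d^j=x_i^j-x_i^0$ satisfies $d^{j+1}=(1-\alpha\bar\chi_j)d^j+\alpha g^j$, where $\bar\chi_j$ is the mean of $\chi_i$ between $x_i^0$ and $x_i^j$. So $d^{k_t}$ is a positive combination of the $g^j$, with total weight between $\Gamma_{k_t}(\max_j\bar\chi_j)$ and $\Gamma_{k_t}(\min_j\bar\chi_j)$.

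Step 1 gives $g^j=\mathcal L_t(p_{t,i}+O(\varepsilon_t))$. Put $G_{t,i}=\Gamma_{k_t}(\chi_i(\theta_{t,i}))$. Using (7), and then integrating (4) along the step, we find

$$\Delta_{t,i}=G_{t,i}\mathcal L_t\big(p_{t,i}+O(\varepsilon_t)\big),\qquad\Delta_t^*=\mathcal L_t\big(p_t+O(\varepsilon_t)\big).\tag{9}$$

Since $k_t$ is nondecreasing, $D_{v_{t+1}}\le D_{v_t}$.

**Step 3 (the loss rate).** Let $\delta_t=s_{t+1}-s_t=\langle p_t,\Delta_t\rangle+O(|\Delta_t|^2)$. We have $\alpha\le G_{t,i}\le CN_t$ and $\varepsilon_t^2=o(\mathcal L_t/\log t)$. Therefore, for large $t$,

$$\delta_t=(1+o(1))\mathcal L_t\sum_iG_{t,i}p_{t,i}^2,\qquad c\mathcal L_t\le\delta_t\le C\varepsilon_t.\tag{10}$$

It follows that $1/\mathcal L_{t+1}-1/\mathcal L_t=O(N_t)$. Together with Step 1, this gives $s_t\sim\log t$. In particular, $\sum_t\delta_t/s_t=\infty$.

**Step 4 (the limiting penalty).** Set $m_t=h_t$ if $\kappa=0$, and $m_t=2\eta s_t^\nu$ otherwise. Define

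$$\Phi^{(t)}(u):=\frac{m_t}{s_t^2}\Psi_t(s_tu)=\sum_i\int_0^{|u_i|}\frac{m_t\,y}{\Gamma_{k_t}(\chi_i(s_ty))}\,dy.$$

For fixed $y>0$, we have $2\eta s_t^\nu\chi_i(s_ty)\to y^{-\nu}$ and $h_t\chi_i(s_ty)\to\kappa y^{-\nu}$. The integrands therefore converge to those of $\Phi_\kappa$; for $\kappa=0$, use (8). By (8), they are also bounded by $C(y+y^{1-\nu})$. Thus $\Phi^{(t)}\to\Phi_\kappa$ locally uniformly.

Let $\mathcal U$ be the compact set of minimizers of $\Phi_\kappa$ over $\mathcal P$, and let $\Phi^*$ be the minimum. Put $E_t=\Phi^{(t)}(u_t)-\Phi^*\ge-\Phi^*$. Along any subsequence,

$$\limsup E_t\le0\quad\Longrightarrow\quad\operatorname{dist}(u_t,\mathcal U)\to0.\tag{11}$$

Indeed, $\Phi^{(t)}$ increases along rays and has a coercive limit, so such a subsequence of $u_t$ is bounded. Its limit points lie in $\mathcal P$ by (2), and have value at most $\Phi^*$.

For $u\in\mathcal U$, (2) gives $\langle p_t,u_{t+1}-u\rangle\le C\varepsilon_t$. By (9), the inner product in (3) is then at most $C\varepsilon_t^2$. Put

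$$\tau_t=\Big(\frac1{s_t}-\frac1{s_{t+1}}\Big)\frac{s_t^2}{m_t}\sim\frac{\delta_t}{m_t}.$$

Since $m_t=O(s_t)$, Step 3 gives $\sum_t\tau_t=\infty$ and $\varepsilon_t^2=o(\tau_t)$. Uniformly over $u\in\mathcal U$, (3) becomes

$$U_{t+1}(u)\le U_t(u)-\tau_t\big(E_t-o(1)\big).\tag{12}$$

**Step 5 (convergence for $\kappa>0$).** Define

$$V_t:=s_t^{\nu-1}\min_{u\in\mathcal U}U_t(u)=\min_{u\in\mathcal U}\sum_i\int_{u_{t,i}}^{u_i}(u_i-y)\,\frac{s_t^\nu}{\Gamma_{k_t}(\chi_i(s_ty))}\,dy.$$

By (8), the fraction lies between $c/(1+|y|)$ and $C(1+1/|y|)$. Hence, along any subsequence, $V_t\to0$ if and only if $\operatorname{dist}(u_t,\mathcal U)\to0$. For the "if" direction, pass to a further subsequence with $u_t\to u\in\mathcal U$. When $u_i=0$, the factor $u_i-y$ cancels the singularity. When $u_i\ne0$, the interval of integration stays away from zero.

By (11), for every $\epsilon>0$ there is now $c_\epsilon>0$ such that $V_t\ge\epsilon$ implies $E_t\ge c_\epsilon$ for large $t$. Since $s_t^{\nu-1}$ is nonincreasing, (12) gives

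$$V_{t+1}\le V_t-\tau_t'\big(E_t-o(1)\big),\qquad\tau_t'=s_{t+1}^{\nu-1}\tau_t\asymp\delta_t/s_t.$$

Above level $\epsilon$, the sequence decreases by nonsummable amounts. Its upward increments tend to zero. Hence $V_t\to0$.

**Step 6 (convergence for $\kappa=0$).** Write $\bar u=u_{\rm SVM}$. Since $U_t\ge0$, (12) forces $\liminf E_t\le0$. So $\bar u$ is a limit point of $u_t$.

Let $r$ be half the smallest nonzero $|\bar u_i|$, and consider large $t$ with $|u_t-\bar u|\le r$. With $\kappa_t=h_t/(2\eta s_t^\nu)\to0$, (8) gives

$$0\le1-G_{t,i}/h_t\le\min\{1,\kappa_t|u_{t,i}|^{-\nu}\}.$$

Multiplying this quantity by $|u_{t,i}|$ or by $|\bar u_i|$ gives $O(\kappa_t)$. By (2) and (9), it follows that

$$\langle u_t-\bar u,\Delta_t\rangle\le o(h_t\mathcal L_t),\qquad\sum_i\frac{G_{t,i}}{h_t}p_{t,i}u_{t,i}=1-o(1).$$

The second relation, Cauchy–Schwarz and (10) give $\delta_t\asymp h_t\mathcal L_t$. In particular, $|\Delta_t|=O(\delta_t)$.

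By (2), $u_t/(1-\log n/s_t)\in\mathcal P$, so optimality of $\bar u$ gives $\langle u_t-\bar u,\bar u\rangle\ge-o(1)$. Using $u_{t+1}-u_t=(\Delta_t-\delta_tu_t)/s_{t+1}$, we obtain

$$|u_{t+1}-\bar u|^2\le|u_t-\bar u|^2-\frac{2\delta_t}{s_{t+1}}\big(|u_t-\bar u|^2-o(1)\big).$$

For each $\epsilon<r/2$, a sufficiently late visit to the $\epsilon$-ball around $\bar u$ therefore confines the sequence to the $2\epsilon$-ball. Hence $u_t\to\bar u$.

In all cases, $s_t\sim\log t$ lets us replace $u_t$ by $\theta_t/\log t$. ∎

### Proof of Corollary 4.2

A unique minimum of a polyhedral problem is sharp, so $\|u\|_1\ge\|u^*\|_1+c|u-u^*|$ on $\mathcal P$ for some $c>0$. The difference

$$\Phi_\kappa(u)-\|u\|_1=\sum_i\int_0^{|u_i|}\frac{dy}{e^{\kappa/y}-1}$$

is convex and differentiable. Its gradient at $u^*$ tends to zero as $\kappa\to\infty$. Once that gradient has norm below $c$, the point $u^*$ is the unique minimizer of $\Phi_\kappa$ over $\mathcal P$. ∎

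## C Proofs in Section 5

**Reading guide.** We first record three estimates used by both theorems. Cases (2) and (3) of Theorem 5.1 are then reduced to case (1). Theorem 5.2 follows from two bounds on individual samples.

Let $\sigma$ be the sigmoid, $g=-\nabla\mathcal L$ and $\ell_{t,i}=\langle\theta_t,z_i\rangle$. From $\sigma(\ell)=1-e^{-\ell}+O(e^{-2\ell})$, we get

$$-\omega\nabla F_t(x)=g(x)-g(\theta_t)/\rho+O(n\mathcal L_t^2)\qquad\text{on }\{\mathcal L\le\mathcal L_t\}.\tag{13}$$

Lemma A.1(ii) reads

$$\mathcal L_{t+1}\le\mathcal L_t\Big(1-\frac{\gamma^2\omega}4(1-e^{-2b_t})\Big).\tag{14}$$

Hence $\sum_th_t=\infty$ implies $\mathcal L_t\to0$.

The objective $F_t$ is an average of scalar functions of the logits. The $i$-th has derivative

$$f_i(\ell)=\frac{\sigma(\ell)-\sigma(\ell_{t,i})}{2\eta}-e^{-\ell}$$

and a unique minimizer $T(\ell_{t,i})>\ell_{t,i}$. As in Anonymous (2026, Lemma F.1), the equation $f_i=0$ rearranges to $e^{T(\ell)-\ell}=1+2\eta(1+e^{-\ell})(1+e^{-T(\ell)})$. Thus

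$$\lambda<T(\ell)-\ell\le\log\big(1+2\eta(1+e^{-\ell})^2\big).\tag{15}$$

### Proof of Theorem 5.1(1)

Increase $B$ slightly so that $b_t\le B$ for large $t$. In Steps 1–3, the constants in $C$ and $O(\cdot)$ are absolute, and $c_0$ is chosen small relative to them. Terms $o(1)$ vanish as $t\to\infty$, uniformly in the inner index.

**Step 1 (the inner recursion).** Fix a large $t$, and abbreviate $p=p_t$, $b=b_t$ and $k=k_t$. Put $\hat\alpha=\alpha_t\mathcal L_t/\omega\le\frac12$, so that $b=\hat\alpha k$. Let $\mathbb E$ average over the samples with weights $q(\theta_t)$, and set

$$\zeta=z-p,\qquad\Omega=\mathbb E\zeta\zeta^\top,\qquad H=\Omega+pp^\top\preceq I.$$

By Lemma A.1(i), $d^j=x^j-\theta_t$ satisfies $|d^j|\le\omega b\le\delta:=\omega B$. Equation (13) gives

$$d^{j+1}=d^j+\hat\alpha\big[\mathbb Eze^{-\langle z,d^j\rangle}-p/\rho+o(1)\big].\tag{16}$$

With $m(d)=\mathbb Ee^{-\langle z,d\rangle}$, we have the identity

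$$\mathbb Eze^{-\langle z,d\rangle}=m(d)p-\Omega_dd,\qquad\Omega_d=e^{-\langle p,d\rangle}\,\mathbb E\Big[\frac{1-e^{-\langle\zeta,d\rangle}}{\langle\zeta,d\rangle}\zeta\zeta^\top\Big].\tag{17}$$

For $|d|\le\delta$, the scalar weights in $\Omega_d$ are $1+O(\delta)$. Therefore $\Omega_d=\Omega^{1/2}(I+R_d)\Omega^{1/2}$ with $\|R_d\|\le C\delta$.

**Step 2 (the coefficient of $p$ stays positive).** Put $\pi_j=m(d^j)-1/\rho$. The bracket in (16) equals $\omega p-Hd^j+O(\delta^2)+o(1)$, so

$$d^j=\omega H^\dagger\big(I-(I-\hat\alpha H)^j\big)p+O(B\delta^2)+o(1).$$

Here $pp^\top\preceq H$ implies that $p$ lies in the range of $H$ and that $p^\top H^\dagger p\le1$. Also $(I-\hat\alpha H)^j\succeq e^{-2B}I$. Hence

$$\langle p,d^j\rangle\le\omega(1-e^{-2B})+C\omega^2B^3+o(1).$$

Since $1-\langle p,d^j\rangle\le m(d^j)\le1+2\delta$, the smallness assumption yields

$$\tfrac12\omega e^{-2B}\le\pi_j\le2\omega(1+B).\tag{18}$$

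**Step 3 (decrease of the dual objective).** Let $y^j=\Omega^{1/2}d^j$, $\psi=\Omega^{1/2}p$ and $Y=\max_{j\le k}|y^j|$. By (16) and (17),

$$y^{j+1}=(I-\hat\alpha\Omega)y^j+\hat\alpha\big[\pi_j\psi-\Omega R_{d^j}y^j+o(1)\big].$$

Unroll this recursion. Using (18), $CB\delta\le\frac12$ and $(I-\hat\alpha\Omega)^j\succeq e^{-2B}I$, we obtain

$$Y\le4\omega(1+B)b|\psi|+o(b),$$

$$\langle\psi,y^k\rangle\ge\tfrac12\omega e^{-4B}b|\psi|^2-CB\delta|\psi|Y-o(b).$$

Dividing (17) by $m(d^k)$ gives $p_{t+1}=p-\Omega^{1/2}(I+O(\delta))y^k$. Consequently,

$$\begin{aligned}|p_{t+1}|^2-|p|^2&\le-2\langle\psi,y^k\rangle+C\delta|\psi|Y+CY^2\\&\le-\omega\big[e^{-4B}-C\omega B(1+B)^2\big]b|\psi|^2+o(b)\\&\le-\tfrac12\omega e^{-4B}b|\psi|^2+o(b).\end{aligned}\tag{19}$$

The last line uses $(1+B)^2\le e^{2B}$ and $\omega Be^{6B}<c_0$.

**Step 4 (the margin).** Constants may now depend on $\eta$, $B$ and the data. Write $\psi_t$ for the vector $\psi$ of round $t$. Since $|\Delta_t|\le b_t$ and $\mathcal L_t\to0$, we have $\sum_tb_t=\infty$. Summing (19) and applying Cauchy–Schwarz gives

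$$\sum_{t<T}b_t|\psi_t|=o\Big(\sum_{t<T}b_t\Big).$$

By (16)–(18) and the bound on $Y$, there are scalars $\tau_t\asymp b_t$ such that

$$|\Delta_t-\tau_tp_t|+|p_{t+1}-p_t|\le Cb_t|\psi_t|+o(b_t).$$

Thus $\sum_{t<T}|\Delta_t|\asymp\sum_{t<T}b_t$, and

$$\langle p_{t+1},\Delta_t\rangle\ge\gamma|\Delta_t|-Cb_t|\psi_t|-o(b_t).$$

By Lemma 3.1, the normalized Euclidean margin tends to $\gamma$. Uniqueness of the SVM gives convergence in direction. ∎

### Proof of Theorem 5.1(2) and (3)

**A positive exponent for every $\eta$.** Choose $B_1>0$ such that $2B_1$ satisfies the hypothesis of (1). Then choose $a\in(0,1)$ so small that

$$\rho^a\le2,\qquad\rho^a\Big(1-\frac{\gamma^2\omega}4(1-e^{-2B_1})\Big)<1.$$

Suppose eventually $h_{t+1}/h_t\le\rho^a$. By (14), $b_t$ contracts by a fixed factor while $b_t\ge B_1$. Otherwise $b_{t+1}\le2B_1$. Hence (1) applies.

**A residual bound.** Let $\eta\le1$. Minimizing each scalar term separately and using (15), we have, for large $t$,

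$$\inf F_t\ge\frac1n\sum_ie^{-T(\ell_{t,i})}\ge(1-4\eta)\mathcal L_t.$$

Lemma A.1(iii) gives $|\nabla F_t(\theta_{t+1})|^2\le4\rho\mathcal L_t^2/b_t$, and therefore

$$|\nabla F_t(\theta_{t+1})|\le\frac{4|g(\theta_t)|}{\gamma\sqrt{b_t}}.\tag{20}$$

This holds for every length of the inner loop. The stopping rule in (3) thus gives $b_t\le16/(\gamma\xi)^2+\frac12$ for large $t$, and (1) applies when $\eta$ is small.

**Every exponent below $1$ for small $\eta$.** Fix $a\in(0,1)$ and suppose eventually $h_{t+1}/h_t\le\rho^a\le1+2a\eta$. By (13) and (20),

$$|g(\theta_{t+1})|\le\frac{|g(\theta_t)|}\rho\Big(1+\frac{8\eta}{\gamma\sqrt{b_t}}+o(1)\Big).$$

Set $B_2=256/(\gamma^2(1-a)^2)$ and $X_t=h_t|g(\theta_t)|/\omega\in[\gamma b_t,b_t]$. For $\eta\le1$,

$$(1+2a\eta)\big(1+\tfrac12(1-a)\eta\big)<\rho.$$

So $X_t$ eventually contracts by a fixed factor whenever $b_t\ge B_2$. Otherwise $X_{t+1}\le b_{t+1}\le3B_2$. Hence $\limsup b_t\le3B_2/\gamma$. This bound does not depend on $\eta$, so (1) applies when $\eta$ is small.

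Finally, let $a_0(\eta,\gamma)$ be the supremum of the exponents covered by either argument. ∎

### Proof of Theorem 5.2

Constants may depend on $\eta$, $Z$ and an upper bound for $\mathcal L_0$.

**Step 1 (two bounds per sample).** All logits are at least $-\log(n\mathcal L_0)$. On this range, (15) gives

$$0<T(\ell)-\ell-\lambda\le Ce^{-\ell}.\tag{21}$$

Let $\bar\Delta_t=Z^\dagger(T(\ell_t)-\ell_t)$, with $T$ applied coordinatewise. Then $\theta_t+\bar\Delta_t$ minimizes $F_t$, and $|\bar\Delta_t|\le C$. By Lemma A.1(iv), the inner path stays within a bounded distance of $\theta_t$, and $|\nabla F_t(\theta_{t+1})|\le C/h_t$.

Since $e^{-\ell}\le f_i'(\ell)\le e^{-\ell}/\omega$, along the inner path we have

$$|f_i(\ell)|\asymp e^{-\ell_{t,i}}\,|\ell-T(\ell_{t,i})|.$$

Now use $\nabla F_t=\frac1n\sum_if_iz_i$. Linear independence bounds each $|f_i|$ by $C|\nabla F_t|$, which gives the first estimate below. Summing the inner steps gives the second:

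$$|\ell_{t+1,i}-T(\ell_{t,i})|\le Ce^{\ell_{t,i}}/h_t,\tag{22}$$

$$\Delta_t=\sum_i\mu_{t,i}z_i,\qquad|\mu_{t,i}|\le Ch_te^{-\ell_{t,i}}.\tag{23}$$

**Step 2 (the gap).** Under the hypothesis of (1), let $S=\{i:\liminf_t\ell_{t,i}/(\lambda t)<a\}$. For $i\in S$, choose $a'\in(1,a)$ above this limit inferior. By (21) and (22), $\ell_{t+1,i}-\ell_{t,i}=\lambda+o(1)$ whenever $\ell_{t,i}\le a'\lambda t$. This inequality therefore persists from some time on, and $\ell_{t,i}/(\lambda t)\to1$.

If $a=\infty$, boundedness of the steps gives $S=[n]$. Since $\theta_t-\theta_0$ lies in the row space of $Z$, we get $\theta_t/(\lambda t)\to u_{[n]}$. In Step 3, assume $a<\infty$.

**Step 3 (convergence).** We use a Lyapunov argument for limiting trajectories, in the style of Benaïm (1999). Put $\hat u_t=\theta_t/(\lambda t)$. This sequence is bounded, and $|\hat u_{t+1}-\hat u_t|=O(1/t)$. Let $e_i=1$ on $S$ and $e_i=a$ elsewhere. Define the finite set

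$$\mathcal V=\{Z_I^\dagger e_I:I\subseteq[n]\},$$

where the empty set contributes $0$.

Every sequence $N\to\infty$ has a subsequence along which $r\mapsto\theta_{\lfloor Nr\rfloor}/(\lambda N)$ converges uniformly on $[1,2]$ to a Lipschitz function $\Theta$. By Step 2, $\langle\Theta(r),z_i\rangle\ge e_ir$ for all $i$.

Fix an interior point $r$ at which $\Theta$ is differentiable, and let $I$ be the set of indices with equality. For $i\notin I$ we have $i\notin S$, and (23) makes $\mu_{t,i}$ tend to zero uniformly for $t/N$ near $r$. Thus $\Theta'(r)\in\operatorname{span}\{z_i:i\in I\}$. For $i\in I$, the nonnegative slack has a minimum at $r$, so $\langle\Theta'(r),z_i\rangle=e_i$.

It follows that $\Theta'(r)=Z_I^\dagger e_I$, which is the orthogonal projection of $u(r):=\Theta(r)/r$ onto that span. Hence, almost everywhere,

$$\frac{d}{dr}|u(r)|^2=-\frac2r|u(r)-\Theta'(r)|^2\le-\frac2r\operatorname{dist}(u(r),\mathcal V)^2.\tag{24}$$

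Suppose $|\hat u_t|$ does not converge. It then crosses some interval $[c,c']$ upward infinitely often, and we may choose $c$ different from every norm in $\mathcal V$. Let $N$ be the last time at or below $c$ before such a crossing. Each crossing lasts at least a fixed fraction of $N$. A limiting trajectory therefore satisfies $|u(r)|\ge|u(1)|=c$ for $r$ near $1$. This contradicts (24), because $u(1)\notin\mathcal V$.

So $|\hat u_t|$ converges, and every limiting trajectory has constant norm. By (24), all limit points of $\hat u_t$ lie in $\mathcal V$. Since $\mathcal V$ is finite and the increments vanish, $\hat u_t$ converges. With Step 2, this proves (1).

**Step 4 (recovery).** Lemma A.1(iv) gives $|\Delta_t-\bar\Delta_t|\le|\bar\Delta_t|$, and (21) gives $\bar\Delta_t\to\lambda u_{[n]}$. Averaging over $t$ yields $|u-u_{[n]}|\le|u_{[n]}|$. Every limiting logit is therefore at most $1+|u_{[n]}|<a$. By (1), all of them equal $1$, which proves (2).

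**Step 5 (basins).** Now let $S$ be the set in (3). Suppose the initial logits outside $S$ are at least $M\ge0$. Then $\mathcal L_0\le1$, so the constants in (21)–(23) do not depend on $M$.

For $i\in S$, we claim that $\ell_{t,i}-\lambda t\in[-1,C_1]$ for all $t$. As long as this holds, the excess increments in (21) sum to a number in $[0,C_2]$, where $C_2=Ce\sum_t\rho^{-t}$. The errors in (22) sum in absolute value to at most $Ce^{C_1}\sum_t\rho^t/h_t$. Choosing $C_1=C_2+2$ and $c_1=e^{-C_1}/C$ closes the induction. For $S=[n]$, this proves (3).

Otherwise $K:=\sum_th_t\rho^{-a_St}$ is finite. We prove by induction that

$$\ell_{t,i}\ge M/2+a_S\lambda t\qquad(i\notin S).$$

If this holds before time $t$, then (23) gives

$$\sum_{t'<t}\sum_{i\notin S}|\mu_{t',i}|\le nCKe^{-M/2}\le1$$

for large $M$. The vector $\theta_t-\theta_0-\lambda t\,u_S$ is thus within distance $1$ of $\operatorname{span}\{z_i:i\in S\}$. Its inner products with these samples are bounded, by the claim for $i\in S$. Its norm is therefore at most a constant $C_3$ independent of $M$ and $t$.

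For $i\notin S$, this gives $\ell_{t,i}\ge M+a_S\lambda t-C_3$. Taking $M\ge2C_3$ closes the induction and proves $\theta_t=\lambda t\,u_S+O(1)$. ∎
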